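# On Semi-Supervised Estimation of Distributions with Arbitrary Missing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a joint probability mass function (pmf) on $K$ cells from $m$ complete samples together with $n_S$ samples of the variables in $S$, where $S$ ranges over an arbitrary family of subsets. When $m\ll n_S\ll m^2$, we show that the minimax $\chi^2$ risk is $(K-\tau+o(1))/m$, where $\tau$ is the covering array number of the family. When $n_S\gg m^2$, the constant becomes the classical number of free parameters, which can be exponentially smaller. We also give an exact first-order formula for smooth $f$-divergences that allows $n_S=O(m)$, provided that the expected cell counts diverge, however slowly. The formula is a maximum over orderings of the cells, and its proof uses determinantal measures.

## I. Introduction

The minimax theory of pmf estimation from complete samples is well developed. The exact risk under squared error goes back to Trybuła [1], and first-order constants are known for the KL divergence [2] and for $\chi^2$ and other $f$-divergences [3].

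Erol, Sula and Zheng [4] asked how this theory changes when $m$ samples of $(X,Y)$ are supplemented by $n$ samples of $X$. For $l_p^p$ losses with $p\ge2$ and $m=o(n)$, they showed that the extra samples are as good as knowing $p_X$, and that composing univariate estimators is first-order optimal. Erol and Zheng [5] extended this to $1\le p\le 2$, and to $f$-divergences for pmfs bounded below by a fixed constant. In the latter case the risk is proportional to the number of parameters that $p_X$ leaves free.

When different samples miss different variables, there is in general no factorization along which to compose. Estimation from such data has a long history [6], [7], and efficiency theory has been developed for two known marginals [8] and for general patterns [9]. That theory describes the risk near a fixed distribution. To our knowledge, the minimax constant for the joint pmf has not been determined for patterns that are not nested.

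We determine it for every family of patterns, and we find that counting parameters gives the wrong answer. For example, take $d$ binary variables and, for each variable, $n$ samples that miss only that variable. These marginals leave one parameter free. Nevertheless, the minimax $\chi^2$ risk is asymptotic to

$$\frac{2^{d-1}}{m}\quad\text{if } m\ll n\ll m^2,\qquad\qquad \frac1m\quad\text{if } n\gg m^2 .$$

The reason is that nature can put almost all of the mass on a few cells that meet every marginal event. The sampling noise of these cells then hides the other cells from all incomplete datasets at once. The smallest such set is a covering array [10]. As a consequence, the reduction to known marginals in [4], [5] extends to the $\chi^2$ risk exactly when one pattern contains all the others.

## II. Preliminaries & Notation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where $\mathcal X_i=\{0,\dots,k_i-1\}$ and $k_i\ge2$. Its $K$ elements are called *cells*. Let $\mathcal S$ be a nonempty family of nonempty proper subsets of $\{1,\dots,d\}$, called *patterns*. A *fibre* of $S$ is a set $\{x:x_S=z\}$. The fibres of $S$ form a partition $\mathcal E_S$ of $\mathcal X$, and $e_S(x)$ is the fibre containing $x$. For $v\in\mathbb R^{\mathcal X}$ we write $v(e)=\sum_{x\in e}v(x)$. Products, quotients and roots of vectors are taken entrywise.

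We observe $m$ samples from $p$ and, for each $S\in\mathcal S$, $n_S$ samples from its marginal on $S$. All samples are independent. Limits are taken as $m\to\infty$, with $n_S=n_S(m)$ and with $\mathcal X,\mathcal S$ fixed. We write $a\ll b$ for $a=o(b)$.

The loss is $D_f(p\|q)=\sum_xq(x)f(p(x)/q(x))$, where $f$ is convex and

$$f(t)\le C(t-1)^2\ \ (t\ge0),\qquad \lim_{t\to1}\frac{f(t)}{(t-1)^2}=c_f>0 .$$

This covers $\chi^2$ ($c_f=1$), KL ($f(t)=t\log t-t+1$, $c_f=\frac12$) and squared Hellinger distance ($c_f=\frac14$). Note that $f\ge0$ and $D_f\le C\chi^2$. Constants $C$ depend only on $\mathcal X,\mathcal S,f$. With $\Delta_\delta$ the set of pmfs whose entries are at least $\delta$, define

$$R^f(\delta)\triangleq\inf_{\hat q}\sup_{p\in\Delta_\delta}\mathbb E\,D_f(p\|\hat q),\qquad R^f\triangleq R^f(0).$$

By convexity, allowing randomized estimators does not change these risks.

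A subfamily $\mathcal T\subseteq\mathcal S$ will collect the patterns whose marginals are effectively known. Let $V_{\mathcal T}\subseteq\mathbb R^{\mathcal X}$ be spanned by the constant $\mathbf 1$ and the indicators of the fibres of patterns in $\mathcal T$. Its dimension is the usual parameter count

$$\rho(\mathcal T)=\sum_I\prod_{i\in I}(k_i-1),\tag{1}$$

where $I$ ranges over the sets that are empty or contained in a member of $\mathcal T$.

A set $B$ of cells is a *$\mathcal T$-basis* if the restriction map $V_{\mathcal T}\to\mathbb R^B$ is bijective. Such a set meets every fibre of every $S\in\mathcal T$. For $\mathcal T=\emptyset$, the bases are the single cells. Define

$$\tau(\mathcal S,\mathcal T)\triangleq\min\{|H|: H\text{ contains a }\mathcal T\text{-basis and meets every fibre of every }S\in\mathcal S\}.$$

Thus $\tau(\mathcal S,\mathcal S)=\rho(\mathcal S)$, while $\tau(\mathcal S,\emptyset)$ is the *covering array number* of $\mathcal S$.

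Put $\ell=K-\rho(\mathcal T)\geq 1$. A *$\mathcal T$-ordering* is a list $\sigma=(x_1,\dots,x_\ell)$ of distinct cells whose complement is a $\mathcal T$-basis. With $U_j=\{x_1,\dots,x_j\}$, define

$$N_j(\sigma)\triangleq m+\sum_{S\in\mathcal S\setminus\mathcal T}n_S\,\mathbf 1\{e_S(x_j)\subseteq U_j\},\qquad F\triangleq\max_\sigma\sum_{j=1}^{\ell}\frac1{N_j(\sigma)} .\tag{2}$$

In words, each fibre that avoids the basis credits its sample size to its last cell. Every fibre has at least two cells, so $N_1=m$ and $1/m\le F\le K/m$.

Finally, for a positive pmf $s$, let $u_e=\sqrt s\,\mathbf 1_e/\sqrt{s(e)}$ and

$$M(s)\triangleq mI+\sum_{S\in\mathcal S\setminus\mathcal T}n_S\sum_{e\in\mathcal E_S}u_eu_e^{\top},\qquad W(s)\triangleq\{\xi:\sqrt s\,\xi\perp V_{\mathcal T}\}.$$

The compression of $M(s)$ to the $\ell$-dimensional space $W(s)$ is the Fisher information at $s$, in the coordinates $\xi=(p-s)/\sqrt s$, when the marginals in $\mathcal T$ are known.

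## III. Results

### A. Main Theorems

**Theorem 1.** For all sample sizes and every positive pmf $s$, the eigenvalues $\lambda_1\le\dots\le\lambda_\ell$ of the compression of $M(s)$ to $W(s)$ satisfy

$$\sum_{j=1}^\ell\frac1{\lambda_j}\le F.$$

**Theorem 2.** Let $\delta\to0$, $m\delta\to\infty$, and $n_S\ll m/\delta$ for $S\notin\mathcal T$. Then $R^f(\delta)\ge(c_f-o(1))F$, even if the marginals in $\mathcal T$ are given exactly.

**Theorem 3.** Under the assumptions of Theorem 2, suppose also that $n_S\gg m/\delta$ for $S\in\mathcal T$. Then

$$R^f(\delta)=(c_f+o(1))\max_\sigma\sum_{j=1}^\ell\frac1{N_j(\sigma)} .$$

If every $n_S/m^2$ tends to $0$ or $\infty$, Theorem 3 applies whenever $m\delta$ diverges slowly enough. In the regime of [4], the next theorem removes the lower bound on $p$ altogether.

**Theorem 4.** Let $n_S\gg m^2$ for $S\in\mathcal T$, and $m\ll n_S\ll m^2$ for $S\notin\mathcal T$. With $\tau=\tau(\mathcal S,\mathcal T)$,

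$$R^{\chi^2}=\frac{K-\tau+o(1)}m,\qquad \frac{K-\tau-o(1)}{2m}\le R^{\rm KL}\le\frac{K-\tau+o(1)}m .$$

The same holds if the marginals in $\mathcal T$ are given exactly.

**Corollary 1.** Let $m\ll n_S\ll m^2$ for all $S$. Then $R^{\chi^2}$ agrees to first order with the risk when all marginals in $\mathcal S$ are known if and only if one pattern contains all the others.

**Corollary 2.** Let $m\ll n_S\ll m^2$ for all $S$, let every $k_i$ equal $k$, and put $\kappa=\lim mR^{\chi^2}$.

1. If $\mathcal S$ consists of all sets of size $d-1$, then $\kappa=k^{d-1}(k-1)$. If instead all $n_S\gg m^2$, the limit is $(k-1)^d$.
2. If $k=2$, $d\ge3$ and $\mathcal S$ consists of all pairs, then $\kappa=2^d-\min\{N:\binom{N-1}{\lceil N/2\rceil}\ge d\}$. The incomplete samples therefore save about $\log_2d$ degrees of freedom, although the marginals have $d(d+1)/2$.
3. If $d=k+1$ and $\mathcal S$ consists of all pairs, then $\kappa=k^{k+1}-k^2$ if and only if a projective plane of order $k$ exists.
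4. Computing $\kappa$ from $\mathcal S$ is NP-hard, already for $k=2$ and patterns of size two.

### B. Sketch of the proof

The main results are Theorems 3 and 4. Theorem 1 rounds the eigenvectors of the Fisher information to a random ordering of the cells. Theorem 2 realizes the worst ordering by a pmf whose entries lie on separated scales. Together with a weighted least squares estimator, these give Theorem 3.

In Theorem 4, cells may have bounded expected counts, so a Gaussian approximation is unavailable. We instead select at least $\tau$ linear constraints that are estimated accurately enough to be treated as exact. We then apply a version of Laplace's rule on the resulting polytope, for which Lemma 1 gives a finite-sample bound. Lemma 2 removes exceptional events from both upper bounds.

## IV. Proofs for Theorems

In each proof, $\omega=\omega(m)$ is an integer that tends to infinity sufficiently slowly. All upper bounds are uniform in $p$.

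### A. Proof for Theorem 1

Choose orthonormal eigenvectors in $W(s)$ for $\lambda_1,\dots,\lambda_\ell$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{\mathcal X}$ onto the span of the first $j$. Theorem 5 in the Appendix provides random sets $U_1\subset\dots\subset U_\ell$ with

$$|U_j|=j,\qquad \mathbb P(A\subseteq U_j)=\det\Pi_j[A],$$

where $\Pi_j[A]$ is the principal submatrix on $A$. These sets define a random list $\sigma$.

This list is almost surely a $\mathcal T$-ordering. Indeed, $\det\Pi_\ell[U_\ell]>0$ almost surely. If $g\in V_{\mathcal T}$ vanishes outside $U_\ell$, then $\sqrt s\,g$ is supported on $U_\ell$ and annihilated by $\Pi_\ell$, so $g=0$. Restriction to the $\rho(\mathcal T)$ remaining cells is therefore injective, and hence bijective.

The vector $u_e$ is a unit vector supported on $e$, and the eigenvalues of $\Pi_j[e]$ lie in $[0,1]$. Hence

$$u_e^\top\Pi_ju_e\ge\lambda_{\min}(\Pi_j[e])\ge\det\Pi_j[e]=\mathbb P(e\subseteq U_j).$$

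Each fibre contained in $U_j$ is counted once in $N_1+\dots+N_j$, at its last cell. It follows that

$$\sum_{i\le j}\lambda_i=\operatorname{tr}(\Pi_jM(s))\ge jm+\sum_{S\notin\mathcal T}n_S\sum_{e\in\mathcal E_S}\mathbb P(e\subseteq U_j)=\sum_{i\le j}\mathbb EN_i(\sigma).\tag{3}$$

The tangent line inequality for $t\mapsto1/t$ gives

$$\mathbb E\sum_j\frac1{N_j(\sigma)}-\sum_j\frac1{\lambda_j}\ge\sum_j\frac{\lambda_j-\mathbb EN_j(\sigma)}{\lambda_j^2}.$$

The weights $\lambda_j^{-2}$ are positive and nonincreasing, and the partial sums of the numerators are nonnegative by (3). Summation by parts shows that the right side is nonnegative. The expectation on the left is at most $F$. ∎

### B. Proof for Theorem 2

By passing to subsequences, we may assume that the maximizer $\sigma$ in (2) is fixed and that every $n_S/m$ converges in $[0,\infty]$. Let $B$ be the basis complementary to $\sigma$, and let $J=\{j:N_j=O(m)\}$. Then

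$$F=\sum_{j\in J}1/N_j+o(1/m).$$

Call the cells $x_j$ with $j\in J$ *light*, and all other cells *heavy*.

Put $\varepsilon_j=\delta\omega^j$, with $\omega$ so slow that $\varepsilon_\ell\to0$ and $n_S\varepsilon_\ell=o(m)$ for $S\notin\mathcal T$. Let $p^0$ give mass $\varepsilon_j$ to the light cell $x_j$ and share the rest equally among the heavy cells.

Since $B$ is a basis, there is a fixed vector $v_j\perp V_{\mathcal T}$, supported on $B\cup\{x_j\}$, with $v_j(x_j)=1$. Consider

$$p^t=p^0+\sum_{j\in J}t_jv_j,\qquad |t_j|\le\eta\varepsilon_j,\qquad\eta=(m\delta)^{-1/4}.$$

For large $m$ these pmfs lie in $\Delta_\delta$, and $p^t/p^0\to1$ uniformly. They all have the same marginals on the patterns in $\mathcal T$.

The Fisher information for $t_j$ is

$$I_j(t)=m\sum_x\frac{v_j(x)^2}{p^t(x)}+\sum_{S\notin\mathcal T}n_S\sum_{e\in\mathcal E_S}\frac{v_j(e)^2}{p^t(e)} .$$

We bound the contributions to $\varepsilon_jI_j(t)$.

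- The complete samples contribute $(1+o(1))m$.
- A fibre containing a heavy cell contributes $O(n_S\varepsilon_j)=o(m)$.
- A fibre $e$ of light cells contributes only if it contains $x_j$. Let $x_i$ be its last cell, so that $n_S$ is a summand of $N_i=O(m)$. If $i=j$, the contribution is at most $(1+o(1))n_S$. If $i>j$, it is $O(m\varepsilon_j/\varepsilon_i)=o(m)$.

Thus, uniformly in $t$,

$$\varepsilon_jI_j(t)\le N_j+o(m).\tag{4}$$

Given an estimator $\hat q$, clip $\hat q(x_j)$ to $[(1-\eta)\varepsilon_j,(1+\eta)\varepsilon_j]$ and call the result $\varepsilon_j+\hat t_j$. For $a>0$, the function $q\mapsto qf(a/q)$ is convex and nonnegative, and it vanishes at $q=a$. Clipping therefore does not increase the corresponding term of the loss, and

$$D_f(p^t\|\hat q)\ge(c_f-o(1))\sum_{j\in J}\frac{(\hat t_j-t_j)^2}{\varepsilon_j}.$$

Give the $t_j$ independent priors as in Theorem 6, with half-widths $\eta\varepsilon_j$. Apply that theorem to $t_j$ conditionally on the other coordinates. By (4) and the bound $1/(\eta^2\varepsilon_j)\le m\eta^2=o(m)$,

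$$\mathbb E\frac{(\hat t_j-t_j)^2}{\varepsilon_j}\ge\frac1{N_j+o(m)} .$$

Summing over $J$ proves the theorem. ∎

### C. Proof for Theorem 3

By Theorem 2, only the upper bound remains. Choose $\omega$ so that $\omega^3\ll m\delta$ and $\omega^2m\ll n_S\delta$ for $S\in\mathcal T$.

Use $m_0=\lfloor m/\omega\rfloor$ complete samples, with counts $T_x$, to form $s(x)=(T_x+1)/(m_0+K)$. We have $\mathbb E(s(x)/p(x)-1)^2\le C/(m_0\delta)$. Hence the event

$$G_0=\{\|s/p-1\|_\infty\le1/\omega\}$$

has probability at least $1-C\omega^3/(m\delta)=1-o(1)$.

Let $\hat p$ be the empirical pmf of the other $m_1=m-m_0$ complete samples. For $S\notin\mathcal T$, keep only $n'_S=\min(n_S,\omega m)$ samples, with empirical frequencies $\hat p_S(e)$. Patterns with no samples are omitted. Let $M'$ and $F'$ denote $M(s)$ and $F$ for these reduced sizes. Each reduced denominator in (2) is either at least $\omega m$ or equal to $N_j-m_0$. Therefore

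$$F'\le\frac m{m_1}F+\frac K{\omega m}=(1+o(1))F.\tag{5}$$

Fix a basis $(g_i)$ of $V_{\mathcal T}$ consisting of $\mathbf 1$ and indicators of fibres of patterns in $\mathcal T$. Let $\hat g_i$ be the empirical estimate of $\langle g_i,p\rangle$ from the corresponding dataset, with value $1$ for $\mathbf 1$. Then

$$\{\phi:\langle g_i,\phi\rangle=\hat g_i\text{ for all }i\}=p+h+V_{\mathcal T}^\perp,$$

where $h\in V_{\mathcal T}$ satisfies $\mathbb E\|h\|^2\le C/\min_{S\in\mathcal T}n_S$. If $\mathcal T=\emptyset$, then $h=0$.

In the spirit of [6], let $\hat q$ minimize over this affine space the criterion

$$m_1\sum_x\frac{(\phi(x)-\hat p(x))^2}{s(x)}+\sum_{S\notin\mathcal T}n_S'\sum_{e\in\mathcal E_S}\frac{(\phi(e)-\hat p_S(e))^2}{s(e)} .$$

In the variable $\xi=(\phi-p)/\sqrt s$, the criterion is $\xi^\top M'\xi-2\xi^\top Z$ plus a constant, where

$$Z=m_1\frac{\hat p-p}{\sqrt s}+\sum_{S\notin\mathcal T}n_S'\sum_{e\in\mathcal E_S}\frac{\hat p_S(e)-p(e)}{\sqrt{s(e)}}\,u_e .$$

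Let $M^+$ be the inverse of the compression of $M'$ to $W(s)$, extended by zero on $W(s)^\perp$. The minimizer is

$$\hat\xi=M^+Z+(I-M^+M')\frac h{\sqrt s}.$$

Condition on the first $m_0$ samples and suppose that $G_0$ holds. A multinomial covariance matrix is dominated by the diagonal matrix of its means. Hence $Z$ is centered and $\operatorname{Cov}Z\preceq(1+o(1))M'$. Since $M^+M'M^+=M^+$, Theorem 1 and (5) give

$$\mathbb E\|M^+Z\|^2\le(1+o(1))\operatorname{tr}M^+\le(1+o(1))F.$$

Moreover, $\|M^+\|\le1/m_1$ and $\|M'\|\le C\omega m$. The second term of $\hat\xi$ thus has mean square at most $C\omega^2\,\mathbb E\|h\|^2/\delta=o(1/m)$. We conclude that

$$\mathbb E[\|\hat\xi\|^2;G_0]\le(1+o(1))F.$$

Let $G=G_0\cap\{\|\hat q/p-1\|_\infty\le1/\omega\}$. Markov's inequality gives $\mathbb P(G_0\setminus G)\le C\omega^2/(m\delta)=o(1)$. On $G$, the vector $\hat q$ is a pmf, and

$$D_f(p\|\hat q)\le(c_f+o(1))\|\hat\xi\|^2,\qquad\chi^2(p\|\hat q)\le2\|\hat\xi\|^2 .$$

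Replace $\hat q$ by the uniform pmf whenever it is not a pmf, and apply Lemma 2. ∎

### D. Proof for Theorem 4

**Lower bounds.** Take $\delta=\omega/m$, with $\omega$ so slow that Theorem 2 applies. Let $H$ attain $\tau$, and let $B\subseteq H$ be a $\mathcal T$-basis. List the cells outside $H$ first, followed by $H\setminus B$. No fibre lies outside $H$, so $N_j=m$ for $j\le K-\tau$. Thus $F\ge(K-\tau)/m$, and both lower bounds follow from $R^f\ge R^f(\delta)$.

**Upper bounds.** Since ${\rm KL}\le\chi^2$, it suffices to treat $\chi^2$. Put

$$\gamma=\max\Big(\{m/n_S:S\in\mathcal S\}\cup\{m^2/n_S:S\in\mathcal T\}\Big)\to0,$$

and choose $\omega\le\sqrt m$ with $\omega^{11}\gamma\to0$. If a marginal is given exactly, we can simulate as many samples from it as we need.

*Step 1: smoothing.* Independently replace each sample by a uniform one with probability $a=1/(\omega m)$. The data now come from $\tilde p=(1-a)p+a/K$. Since $p\le\tilde p/(1-a)$, every pmf $q$ satisfies

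$$1+\chi^2(p\|q)=\sum_x\frac{p(x)^2}{q(x)}\le(1-a)^{-2}\big(1+\chi^2(\tilde p\|q)\big).$$

As $a=o(1/m)$, it suffices to prove the bound for pmfs satisfying

$$p(x)\ge\frac1{K\omega m}\quad\text{for all }x.\tag{6}$$

*Step 2: ranking the cells.* Use $m_0=\lfloor m/\omega\rfloor$ complete samples to form $s(x)=(T_x+1)/m_0$. Then $\mathbb E[p(x)/s(x)]\le1$, and $\mathbb E[s(x)/p(x)]\le C\omega^2$ by (6). By Markov's inequality, the event $G_0$ that $p\le\omega s$ and $s\le\omega^3p$ in every cell has probability $1-O(1/\omega)$.

Rank the cells by decreasing $s$, breaking ties by a fixed rule. On $G_0$,

$$p(y)\le\omega^4p(x)\quad\text{whenever $y$ is ranked after $x$}.\tag{7}$$

*Step 3: selecting constraints.* The *leader* of a nonzero vector is the first cell in the ranking at which it is nonzero. Row reduction gives a basis $(g_x)_{x\in B}$ of $V_{\mathcal T}$ in which $g_x$ has leader $x$ and $g_x(x)=1$. The top-ranked cell belongs to $B$, and we may take its vector to be $\mathbf 1$. By triangularity, $B$ is a $\mathcal T$-basis.

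Let $H$ consist of $B$ and the leaders of the indicators of all fibres of all $S\in\mathcal S$. Then $|H|\ge\tau$. For $x\in H\setminus B$, let $g_x$ be the indicator of a fibre with leader $x$. The matrix $(g_x(y))_{x,y\in H}$ is upper triangular with unit diagonal. We fix these choices in advance for each of the $K!$ rankings, so all coefficients below are bounded by a constant.

Estimate $\langle g_x,p\rangle$ by a quantity $\hat g_x$ computed from the incomplete samples, and let $b_x=\hat g_x-\langle g_x,p\rangle$. For $x\in B$, use a fixed linear combination of $1$ and the empirical frequencies of the patterns in $\mathcal T$, with $\hat g_x=1$ when $g_x=\mathbf 1$. For $x\in H\setminus B$, use the empirical frequency of the chosen fibre $e\in\mathcal E_S$.

Condition on the first $m_0$ samples and suppose that $G_0$ holds. By (6) and (7), respectively,

$$\mathbb Eb_x^2\le\frac{C\gamma}{m^2}\le\frac{C\omega\gamma\,p(x)}m\quad(x\in B),\qquad \mathbb Eb_x^2\le\frac{p(e)}{n_S}\le\frac{K\omega^4\gamma\,p(x)}m\quad(x\in H\setminus B).$$

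Let $h$ be the vector supported on $H$ that solves $\langle g_x,h\rangle=b_x$ for all $x\in H$. By triangularity, $h(x)$ involves only those $b_y$ with $y=x$ or $y$ ranked after $x$. Using (7) again,

$$\mathbb E\sum_x\frac{h(x)^2}{p(x)}\le\frac{C\omega^8\gamma}m .$$

Hence the event

$$G_1=G_0\cap\Big\{\sum_x\frac{h(x)^2}{p(x)}\le\frac1{\omega^3m}\Big\}$$

has probability at least $1-C/\omega-C\omega^{11}\gamma=1-o(1)$. On $G_1$, (6) gives $\|h/p\|_\infty\le\sqrt K/\omega$. Since also $\langle\mathbf 1,h\rangle=0$, the vector $p'=p+h$ is a positive pmf in the polytope

$$\Theta=\{\phi\in\Delta_0:\langle g_x,\phi\rangle=\hat g_x\text{ for all }x\in H\}.$$

This polytope is determined by the data, and $\dim\Theta\le K-|H|\le K-\tau$.

*Step 4: estimation on the polytope.* Let $\hat q$ be the estimator of Lemma 1 for $\Theta$, applied to the remaining $m_1=m-m_0$ complete samples. If $\Theta$ contains no positive pmf, let $\hat q$ be uniform.

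Condition on all other data and suppose that $G_1$ holds. Then

$${\rm KL}\big(p'^{\otimes m_1}\|p^{\otimes m_1}\big)\le m\chi^2(p'\|p)\le\omega^{-3}.$$

By Pinsker's inequality, the $m_1$ samples can be coupled with an i.i.d. sample from $p'$ so that the two agree with probability $1-o(1)$. Let $G$ be the event that $G_1$ holds and they agree. Lemma 1, applied conditionally to the sample from $p'$, gives

$$\mathbb E[\chi^2(p'\|\hat q);G]\le\frac{K-\tau}{m_1+1}.\tag{8}$$

It remains to replace $p'$ by $p$. For positive numbers $q$ and $u$, the cases $q\ge u/2$ and $q<u/2$ show that

$$\frac1q\le\frac2u+\frac{4(u-q)^2}{qu^2}.$$

Therefore, on $G$,

$$\sum_x\frac{h(x)^2}{\hat q(x)}\le\frac C{\omega^3m}+\frac C{\omega^2}\chi^2(p'\|\hat q).$$

Using $(u+v)^2\le(1+1/\omega)u^2+(1+\omega)v^2$, we obtain

$$\chi^2(p\|\hat q)\le\Big(1+\frac C\omega\Big)\chi^2(p'\|\hat q)+\frac C{\omega^2m}\quad\text{on }G.$$

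Together with (8), this gives $\mathbb E[\chi^2(p\|\hat q);G]\le(K-\tau+o(1))/m$. Lemma 2 completes the proof. ∎

### E. Proof for Corollary 1

By Theorem 4, we must decide when $\tau(\mathcal S,\emptyset)=\rho(\mathcal S)$. Let $H$ be the set of cells whose nonzero coordinates all lie in a single pattern. By (1), $|H|=\rho(\mathcal S)$. Each fibre $\{x_S=z\}$ has a representative in $H$, namely $z$ padded with zeros. So $\tau(\mathcal S,\emptyset)\le\rho(\mathcal S)$.

If one pattern contains all the others, it has $\rho(\mathcal S)$ disjoint fibres, and equality holds.

Otherwise, there are two distinct maximal patterns $S$ and $S'$. Write $1_S$ for the cell that equals $1$ on $S$ and $0$ elsewhere. By maximality, $1_S$ represents only the fibre $\{x_S=(1,\dots,1)\}$, and likewise for $S'$. The cell $1_{S\cup S'}$ lies in both fibres, so it can replace both representatives. Hence $\tau(\mathcal S,\emptyset)<\rho(\mathcal S)$. ∎

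### F. Proof for Corollary 2

By Theorem 4, $\kappa=K-\tau$ with $\tau=\tau(\mathcal S,\emptyset)$. The rest follows from known facts about covering arrays [10].

1. Each pattern has $k^{d-1}$ disjoint fibres, and the $k^{d-1}$ cells whose coordinates sum to $0$ modulo $k$ meet all fibres. Also, (1) gives $K-\rho(\mathcal S)=(k-1)^d$.
2. The stated value of $\tau$ is the theorem of Katona [11] and of Kleitman and Spencer [12].
3. A set of $k^2$ cells meets every fibre exactly when it is an orthogonal array of strength two and index one with $k+1$ columns. This is equivalent to $k-1$ mutually orthogonal Latin squares of order $k$, and hence to a projective plane of order $k$.
4. We use the reduction of Seroussi and Bshouty [13]. View $\mathcal S$ as a graph. Four cells meet all fibres of an edge exactly when its two variables split these cells into two pairs in different ways. There are three such splits, so $\tau=4$ if and only if the graph is 3-colourable. ∎

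## V. Supplementary Results

For the full simplex, the next lemma is the familiar bound for the add-one estimator (see [3]). Its proof combines a leave-one-out identity with the shrinking argument that Blum and Kalai [14] used to analyze Cover's universal portfolio.

**Lemma 1.** Let $\Theta\subseteq\Delta_0$ be a polytope of dimension $r$ that contains a positive pmf. For a sequence $y$ of cells, let $Q(y)=\int_\Theta\prod_i\phi(y_i)\,d\phi$, where $d\phi$ is the uniform measure on $\Theta$. Given $n$ i.i.d. samples $Y^n$ from $p\in\Theta$, the estimator $\hat q(x)=Q(Y^n,x)/Q(Y^n)$ satisfies

$$\mathbb E\chi^2(p\|\hat q)\le\frac r{n+1}.$$

*Proof.* All values of $Q$ are positive. Add an independent sample to form $Y=Y^{n+1}$, and let $Y^{-i}$ omit the $i$th entry. By exchangeability,

$$1+\mathbb E\chi^2(p\|\hat q)=\mathbb E\frac{p(Y_{n+1})}{\hat q(Y_{n+1})}=\frac1{n+1}\,\mathbb E\,\frac{\sum_ip(Y_i)Q(Y^{-i})}{Q(Y)} .\tag{9}$$

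For $0\le t<1$, convexity gives $(1-t)\Theta+tp\subseteq\Theta$. Hence, for every $y\in\mathcal X^{n+1}$,

$$(1-t)^r\int_\Theta\prod_{i=1}^{n+1}\big((1-t)\phi(y_i)+tp(y_i)\big)\,d\phi\le Q(y).$$

Equality holds at $t=0$, so the derivative of the left side there is nonpositive. This says that

$$\sum_ip(y_i)Q(y^{-i})\le(r+n+1)Q(y).$$

Substituting into (9) proves the lemma. ∎

**Lemma 2.** Let $\mathcal P_m$ be a class of pmfs and $\hat q$ an estimator. Suppose that for each $p\in\mathcal P_m$ there is an event $G$, possibly involving auxiliary randomness, such that uniformly in $p$,

$$\mathbb P(G^c)=o(1),\qquad\mathbb E[\chi^2(p\|\hat q);G]=O(1/m),\qquad\mathbb E[D_f(p\|\hat q);G]\le r_m .$$

Then some estimator has $D_f$ risk at most $r_m+o(1/m)$, uniformly on $\mathcal P_m$.

*Proof.* Let $L(x)=(T_x+1)/(m+K)$, where $T_x$ now counts all $m$ complete samples. We first show that

$$\mathbb E\big[\chi^2(p\|L)^2\big]\le C/m^2 .\tag{10}$$

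With $\mu=mp(x)$,

$$\frac{(p(x)-L(x))^4}{L(x)^2}\le\frac{(|T_x-\mu|+K)^4}{m^2(T_x+1)^2}.$$

The binomial moments satisfy $\mathbb E(|T_x-\mu|+K)^8\le C(1+\mu)^4$. Also $\mathbb E\prod_{i=1}^4(T_x+i)^{-1}\le\mu^{-4}$, so $\mathbb E(T_x+1)^{-4}\le C(1+\mu)^{-4}$. The Cauchy–Schwarz inequality now gives (10).

Let $\beta=\sup_p\mathbb P(G^c)$, and choose $A\to\infty$ with $A^3\sqrt\beta\to0$. Let $E$ be the event $\|\sqrt{\hat q}-\sqrt L\|^2\le A/m$, and define

$$\tilde q=\begin{cases}(1-1/A)\hat q+L/A&\text{on }E,\\ L&\text{on }E^c.\end{cases}$$

*On $G\cap E$,* convexity gives $D_f(p\|\tilde q)\le D_f(p\|\hat q)+D_f(p\|L)/A$. This event contributes at most $r_m+o(1/m)$ to the risk.

*On $G\cap E^c$,* we have $\tilde q=L$. Since

$$\|\sqrt{\hat q}-\sqrt L\|^2\le2\chi^2(p\|\hat q)+2\chi^2(p\|L),$$

Markov's inequality gives $\mathbb P(G\cap E^c)=O(1/A)$. By (10) and Cauchy–Schwarz, this event contributes $o(1/m)$.

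*On $G^c$,* we use a bound that holds everywhere. For $m\ge K$ we have $L\ge1/(2m)$. So, on $E$,

$$|\hat q-L|\le\sqrt{A/m}\,\big(2\sqrt L+\sqrt{A/m}\big)\le CA\sqrt{L/m}.$$

Since $\tilde q\ge L/A$, it follows on both $E$ and $E^c$ that

$$\chi^2(p\|\tilde q)\le2A\chi^2(p\|L)+CA^3/m .$$

By (10) and Cauchy–Schwarz, $G^c$ contributes at most $CA^3\sqrt\beta/m=o(1/m)$. ∎

## VI. Conclusion

With arbitrary missing patterns, the first-order minimax risk is given by an extremal ordering of the cells. When $m\ll n_S\ll m^2$, this reduces to a covering array number. Unless one pattern contains all the others, the $\chi^2$ risk in that range stays strictly above the value predicted by counting parameters, which is attained when $n_S\gg m^2$.

Three cases are not settled here: the critical window $n_S\asymp m^2$, the exact KL constant on the whole simplex, and the whole-simplex risk when some $n_S$ are of order $m$. Theorem 3 resolves the last two once cells with bounded expected counts are excluded.

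## References

[1] S. Trybuła, "Some problems of simultaneous minimax estimation," *Ann. Math. Statist.*, vol. 29, 1958.

[2] D. Braess and T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, 2004.

[3] S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, "On learning distributions from their samples," *COLT*, 2015.

[4] H. S. M. Erol, E. Sula and L. Zheng, "On semi-supervised estimation of distributions," *ISIT*, 2023.

[5] H. S. M. Erol and L. Zheng, "On semi-supervised estimation of discrete distributions under f-divergences," arXiv:2405.09523, 2024.

[6] W. E. Deming and F. F. Stephan, "On a least squares adjustment of a sampled frequency table when the expected marginal totals are known," *Ann. Math. Statist.*, vol. 11, 1940.

[7] T. Chen and S. E. Fienberg, "Two-dimensional contingency tables with both completely and partially cross-classified data," *Biometrics*, vol. 30, 1974.

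[8] P. J. Bickel, Y. Ritov and J. A. Wellner, "Efficient estimation of linear functionals of a probability measure P with known marginal distributions," *Ann. Statist.*, vol. 19, 1991.

[9] T. B. Berrett, "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729, 2024.

[10] C. J. Colbourn, "Combinatorial aspects of covering arrays," *Le Matematiche*, vol. 59, 2004.

[11] G. O. H. Katona, "Two applications (for search theory and truth functions) of Sperner type theorems," *Period. Math. Hungar.*, vol. 3, 1973.

[12] D. J. Kleitman and J. Spencer, "Families of k-independent sets," *Discrete Math.*, vol. 6, 1973.

[13] G. Seroussi and N. H. Bshouty, "Vector sets for exhaustive testing of logic circuits," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[14] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, 1999.

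[15] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, 2003.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

## Appendix: Supplementary Lemmas

**Theorem 5** (Lyons [15]). For each orthogonal projection $\Pi$ of $\mathbb R^{\mathcal X}$, there is a unique law of a random set $U\subseteq\mathcal X$ with $\mathbb P(A\subseteq U)=\det\Pi[A]$ for all $A$. Under this law, $|U|=\operatorname{rank}\Pi$ almost surely. If the range of $\Pi$ is contained in that of $\Pi'$, the law for $\Pi$ is stochastically dominated by the law for $\Pi'$.

By Strassen's theorem, the two sets can then be coupled so that $U\subseteq U'$. Gluing consecutive couplings gives nested random sets for any finite chain of nested subspaces.

**Theorem 6** (van Trees inequality [16]). Consider a model on a finite sample space whose probabilities are positive and continuously differentiable in $t\in[-a,a]$, with Fisher information $I(t)$. Under the prior density $a^{-1}\cos^2(\pi t/(2a))$, every estimator $\hat t$ satisfies

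$$\mathbb E(\hat t-t)^2\ge\frac1{\sup_tI(t)+\pi^2/a^2}.$$
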